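# RECOVERING CLASSES FROM SAME-CLASS RELATIONS UNDER A MISSPECIFIED REVEAL RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how wrong the assumed reveal rate can be when a $K$-class classifier is learned from incompletely revealed same-class pairs. Pairs are revealed at rate $\rho$, while the PRIME objective is minimized with rate $r$. For every class prior $\pi$, we prove that the population minimizers are the true one-hot classifiers if and only if $r-\rho\le r(1-r)\pi_{\min}/\pi_{\max}$, whatever the weight of the prior regularizer. For balanced classes this reads $\rho\ge r^2$, and the predicted labels survive much longer: every minimizer has perfect accuracy down to $\rho=(1+o(1))r^2/K$, below which some minimizers have vanishing accuracy. Our explicit bound on this second threshold is attained if and only if a projective plane with $K$ points exists. In particular, treating all unrevealed pairs as negatives recovers ten balanced classes at the population level whenever $\rho\ge0.063$. We also bound classification error linearly in the excess risk, give a marginal penalty with the best possible tolerance, and show that entropy regularization can make projective planes the only minimizers.

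## 1 INTRODUCTION

We consider the problem of Anonymous (2027), in which each same-class pair is revealed with probability $\rho$ and no different-class pair is revealed. Their method, PRIME, fits a simplex-valued classifier $f$ by modeling the reveal probability as $\rho f(x)^\top f(x')$. They prove that its population minimizers recover the classes when the correct rate is used.

In practice the likelihood contains an assumed rate $r$. Their baseline Hard-Neg, which reads every unrevealed pair as a negative, is the same likelihood with $r=1$. Their experiments find that moderate errors in $r$ hardly affect accuracy, whereas Hard-Neg often performs poorly. This raises the question of which pairs $(\rho,r)$ still identify the classes.

The difficulty is that for $r>\rho$ the best unconstrained similarity equals $\rho/r$ within classes and $0$ across them. No classifier with $K$ outputs has this similarity, because $K$ mutually orthogonal probability vectors in $\mathbb R^K$ must be one-hot. The realizability argument behind the existing guarantee therefore fails as soon as $r>\rho$.

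We show that this rigidity protects the classifier, and that the protection ends in two stages. Up to a first threshold, which we determine for every prior, the minimizers do not move. Beyond it, for balanced classes, the class outputs form a smaller regular simplex that can rotate inside the probability simplex. Labels are lost at a second threshold, where there is enough room for two vertices to share their largest coordinate. The extremal configurations are the finite projective planes.

## 2 Related Work

**Pairwise supervision.** The likelihood with $r=1$ is the meta classification likelihood of Hsu et al. (2019). The closest guarantees, besides those of Anonymous (2027), are due to Nguyen et al. (2023). They identify memberships under a correctly specified likelihood, and handle annotator confusion by fitting an additional matrix and maximizing a volume. Wu et al. (2021) correct noisy similarities with a transition matrix. These approaches put the noise into the model. We leave the model wrong and determine when it still succeeds.

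**One-sided observation models.** In binary positive-unlabeled learning, ignoring the labeling rate only rescales the posterior (Elkan & Noto, 2008). Here the rescaled target is infeasible, so the object of study is a pseudo-true parameter in the sense of White (1982).

**Geometry of minimizers.** Reduction to class means and their Gram matrix is standard in work on neural collapse, and we borrow it. That literature also shows that imbalance can merge rare classes (Fang et al., 2021; Nguyen et al., 2026). Rotations of features are harmless there, whereas rotations of our outputs change the labels. Uniqueness results for symmetric nonnegative factorization (Huang et al., 2014) give conditions that exclude rotations. Our second threshold lies in a regime where a continuum of rotations is feasible. From design theory we use the normality argument of Ryser (1950) and two-valued orthogonal matrices built from projective planes, as in Banica et al. (2012).

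## 3 Setting

### 3.1 Problem Formulation and Observation Model

Let $X,X'$ be independent draws from $P_X$, and let $y:\mathcal X\to\{1,\dots,K\}$ be the labeling function, with $K\ge2$. Write

$$\pi_i=P(y(X)=i)>0,\qquad \theta=\pi_{\min}/\pi_{\max},\qquad S=\mathbb I[y(X)=y(X')].$$

The reveal indicator satisfies $P(Z=1\mid X,X')=\rho S$ with $\rho\in(0,1]$.

A classifier is any measurable $f:\mathcal X\to\Delta^{K-1}$, considered up to null sets. Put $g_f=f(X)^\top f(X')$ and $\mu_f=\mathbb E f(X)$. Vector norms are Euclidean, and $J$ is the all-ones matrix.

### 3.2 Misspecified Objective

For an assumed rate $r\in(0,1]$, define

$$\ell_0(g)=-\log(1-rg),\qquad \ell_1(g)=-\rho\log(rg)-(1-\rho)\log(1-rg),$$

with $0\cdot\infty=0$. The expected negative log-likelihood is $R_{\rm IS}(f)=\mathbb E\,\ell_S(g_f)$. The population PRIME objective is

$$R(f)=R_{\rm IS}(f)+\lambda_\pi\min_{P}D_{\rm KL}(\pi\|P\mu_f),\qquad 0\le\lambda_\pi<\infty,$$

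where $P$ ranges over permutation matrices.

Minimizers exist and are constant on each class (Lemma 2). We identify such a classifier with the row-stochastic $K\times K$ matrix $F$ whose row $F_i$ is the output on class $i$. We call $F$ *exact* if it is a permutation matrix. We say that $F$ *recovers the labels* if no coordinate is maximal in two different rows. In that case each row has a unique maximal coordinate, and these coordinates form a permutation.

For a general $f$ and a rule $\hat y(x)\in\arg\max_k f(x)_k$, the accuracy is $\mathrm{Acc}(f)=\max_\sigma P(\hat y(X)=\sigma(y(X)))$, with the maximum taken over permutations.

## 4 Theoretical Analysis

We first settle exact recovery for all priors. We then locate the label threshold for balanced classes, and finally examine entropy regularization and imbalance. All proofs are in Appendix A.

### 4.1 Exact Recovery

An overestimated rate rewards a classifier for flattening its marginal. The following inequality bounds this reward by the loss of within-class agreement.

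**Lemma 1** (Collision inequality)**.** *Every row-stochastic $K\times K$ matrix $F$ satisfies*

$$\|\pi\|^2-\|F^\top\pi\|^2\le(1-\theta)\sum_i\pi_i^2\log\frac1{\|F_i\|^2}.$$

**Theorem 1** (Exact-recovery threshold)**.** *Let $\pi$ and $\lambda_\pi$ be arbitrary. If*

$$r-\rho\le\theta\,r(1-r),\tag{1}$$

*then the minimizers of $R$ are precisely the exact classifiers. If (1) fails, no exact classifier is even a local minimizer.*

Underestimating the rate is therefore always safe, and balanced classes tolerate any $r\le\sqrt\rho$. The KL regularizer cannot enlarge this range, since it vanishes to second order at the true marginal. A penalty with a kink can.

**Proposition 1** (Best marginal penalty)**.** *Let $\pi$ be arbitrary. If $\rho\ge r^2$, the minimizers of*

$$R_{\rm IS}(f)+r\big(\|\pi\|^2-\|\mu_f\|^2\big)_+$$

*are precisely the exact classifiers. If $\rho<r^2$, there is no function $\Omega:\Delta^{K-1}\to\mathbb R$ for which an exact classifier minimizes $R_{\rm IS}(f)+\Omega(\mu_f)$.*

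### 4.2 Label Recovery for Balanced Classes

For $a\in[1/K,1]$, set

$$b=\frac{1-a}{K-1},\qquad t=\sqrt{a-b},\qquad \psi(a)=\frac{r^2a(a-b)}{1-rb}=ra\Big(1-\frac{1-ra}{1-rb}\Big).$$

The last expression shows that $\psi$ increases strictly from $0$ to $r^2$. Define the similarity $g_a=b+(a-b)S$ and the set

$$\mathcal D_a=\{F\ge0:\ F\mathbf 1=\mathbf 1,\ FF^\top=(a-b)I+bJ\}.$$

**Proposition 2** (Set of minimizers)**.** *Let $\pi$ be uniform, $\rho<r^2$, and $\psi(a)=\rho$. For every $\lambda_\pi$, the set of minimizers of $R$ is $\mathcal D_a$. Its members are doubly stochastic, and it contains $tI+(1-t)J/K$. Moreover, every classifier satisfies*

$$R(f)-\min R\ge\frac{r^2}{2}\,\mathbb E(g_f-g_a)^2.\tag{2}$$

Some minimizer thus always recovers the labels, and the question is whether all of them do. Let $q>0$ be the real number with $K=q^2+q+1$, and put

$$\rho^\star=\psi\Big(\frac1{q+1}\Big)=\frac{r^2q}{(q+1)\big((q+1)^2-r\big)}.$$

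For an integer $q$, a *projective plane of order $q$* has $q^2+q+1$ points and equally many lines. Each line has $q+1$ points and each point lies on $q+1$ lines. Two lines share exactly one point, and two points lie on exactly one line. We count the triangle as the plane of order $1$.

**Theorem 2** (Label-recovery threshold)**.** *Let $\pi$ be uniform. There is a number $\rho_c=\rho_c(K,r)$, independent of $\lambda_\pi$, such that every minimizer of $R$ recovers the labels if and only if $\rho>\rho_c$. It has the following properties.*

1. *$\rho_c\le\rho^\star$, with equality if and only if $q$ is an integer and a projective plane of order $q$ exists.*
2. *If such a plane exists and $q\ge2$, then for every $\rho<\rho^\star$ some minimizer has accuracy at most $(2q+3)/K$.*
3. *As $K\to\infty$ through all integers, $\rho_c=(1+o(1))\,r^2/K$ uniformly in $r$. For fixed $\eta>0$ and $\rho\le(1-\eta)r^2/K$, some minimizer has accuracy $o(1)$.*

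*The accuracy bounds hold for every tie-breaking rule.*

Label recovery therefore tolerates a reveal rate about $K$ times smaller than exact recovery does. At the threshold, the accuracy of the worst minimizer falls from $1$ to $o(1)$. Above it, the guarantee extends to approximate minimizers, which need not be constant on classes.

**Theorem 3** (Excess-risk bound)**.** *Let $\pi$ be uniform, $\rho^\star<\rho<r^2$, and $\psi(a)=\rho$. Then $\gamma=a^2-b$ is positive, and every classifier satisfies*

$$1-\mathrm{Acc}(f)\le\frac{128K}{r^2\gamma^2}\,\big(R(f)-\min R\big).$$

### 4.3 Entropy Regularization

Below the threshold, good and bad minimizers have equal risk. One might expect the entropy term of the variant PRIME+Ent to favor the good ones. It can do the opposite, because Shannon entropy $H$ satisfies $H(x)\ge-\log\|x\|^2$, with equality exactly when $x$ is uniform on its support.

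**Theorem 4** (Entropy selects projective planes)**.** *Let $\pi$ be uniform and $K=q^2+q+1$, where a plane of order $q\ge2$ exists. Suppose that*

$$\frac{2\rho^\star}{q+1}\le\rho<\rho^\star,\qquad \lambda_{\rm ent}=\frac{\rho^\star-\rho}{K\,(1-r/(q+1))}.$$

*Then the minimizers of $R(f)+\lambda_{\rm ent}\mathbb E H(f(X))$ over all classifiers are precisely the matrices $N/(q+1)$, where $N$ is a line-point incidence matrix of a projective plane of order $q$.*

At this particular weight, no minimizer recovers the labels. Each class is mapped to a line, and breaking ties uniformly at random gives accuracy $1/(q+1)$.

### 4.4 Label Recovery under Imbalance

**Proposition 3** (Mild and strong imbalance)**.**

1. *Let $\rho^\star<\rho<r^2$, with $a$ and $\gamma$ as in Theorem 3. If $\max_i|K\pi_i-1|\le\gamma(1-a)/20$, then every minimizer of $R$ recovers the labels, for every $\lambda_\pi$.*
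2. *Let $K=3$, $\pi\propto(1,\theta,\theta)$, $\lambda_\pi=0$, and $r\le1/2$. If $24\theta\le1-\rho/r\le1/2$, then no minimizer recovers the labels.*

For fixed $\rho<r^2$, we have $a\to\sqrt\rho/r$ and $\gamma\to\rho/r^2$ as $K\to\infty$. The tolerance in part 1 therefore does not vanish with the number of classes. In the setting of part 2, Theorem 1 gives exact recovery for $1-\rho/r\le\theta/2$. Under strong imbalance, the two thresholds can thus lie within a constant factor of each other on the scale $1-\rho/r$.

## 5 Numerical Consequences

We ran no experiments. The theoretical values below come from the formulas in Section 4.

**Hard-Neg.** For $r=1$, the bound becomes $\rho^\star=1/((q+1)(q+2))$.

| $K$ | $\rho^\star$ | Is $\rho_c=\rho^\star$? |
|---|---|---|
| 7 | $1/12$ | Yes |
| 10 | $\approx0.0622$ | No: $q$ is not an integer |
| 13 | $1/20$ | Yes |
| 43 | $1/56$ | No: there is no plane of order 6 (Bruck & Ryser, 1949) |
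| 111 | $1/132$ | No: there is no plane of order 10 (Lam et al., 1989) |
| 157 | $1/182$ | If and only if a plane of order 12 exists |

For ten balanced classes and $\rho=0.2$, every population minimizer of Hard-Neg has perfect accuracy and similarity gap $a-b\approx0.4$. Anonymous (2027) report accuracy $50.23\%$ and gap $0.122$ on FashionMNIST. Within their observation model, the location of the population minimizers does not explain this failure. Its cause must lie elsewhere, for example in optimization, network capacity, or sampling.

**Tolerated overestimates.** At $\rho=0.2$, exact recovery persists up to $r\approx0.447$ for balanced classes. With imbalance factor $10$ it ends at $r\approx0.217$, and the penalty of Proposition 1 restores the full range.

## 6 Conclusion

We determined when a misspecified reveal rate preserves the true classifier, for every class prior. For balanced classes, the labels survive down to a second, much smaller rate whose extremal configurations are projective planes. The analysis concerns population risks, deterministic labels, and unrestricted classifiers with $K$ outputs. We have not determined the sharp label threshold for general priors, or which minimizer gradient descent selects below the threshold.

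## A Proofs and Auxiliary Derivations

### A.1 Auxiliary Facts

On $(0,1)$,

$$\ell_0'(g)=\frac r{1-rg},\qquad \ell_1'(g)=\frac{rg-\rho}{g(1-rg)},\qquad \ell_0''\ge r^2,\qquad \ell_1''\ge\rho+(1-\rho)r^2\ge\max\{\rho,r^2\}.$$

For a row-stochastic $F$, write $G=FF^\top$ and $a_i=G_{ii}$. Since $a_i\le\max_kF_{ik}$,

$$G_{ij}\ge a_ia_j\quad\text{whenever rows $i$ and $j$ share a maximal coordinate.}\tag{3}$$

**Lemma 2** (Reduction to class means)**.** *Let $F_i=\mathbb E[f(X)\mid y(X)=i]$. Then $F$ has the same marginal as $f$. If $R_{\rm IS}(f)<\infty$, then $R_{\rm IS}(F)\le R_{\rm IS}(f)$, with equality only if $f(X)=F_{y(X)}$ almost surely. Moreover, $R$ attains a finite minimum.*

*Proof.* The marginals agree by the tower rule. Given the classes $(i,j)$ of the pair, $g_f$ has mean $G_{ij}$. Jensen's inequality gives the risk comparison, and by strict convexity equality forces $g_f$ to be conditionally constant. Given classes $(i,i)$, its variance is $2F_i^\top\Sigma_iF_i+\operatorname{tr}\Sigma_i^2$, where $\Sigma_i$ is the covariance of $f$ on class $i$. Equality thus forces $\Sigma_i=0$.

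Finally, $R$ is lower semicontinuous on the compact set of row-stochastic matrices and is finite at $J/K$. □

We also need an expansion around $g_a$. Fix $a\in(1/K,1)$ and define

$$B(f)=\mathbb E\big[\ell_S(g_f)-\ell_S(g_a)-\ell_S'(g_a)(g_f-g_a)\big],\qquad D(f)=\mathbb E(g_f-g_a)^2.$$

Direct substitution gives $\ell_1'(a)-\ell_0'(b)=(\psi(a)-\rho)/(a(1-ra))$. Since $\mathbb Eg_f=\|\mu_f\|^2$, for every prior we have

$$R_{\rm IS}(f)=C+\ell_0'(b)\|\mu_f\|^2+\frac{\psi(a)-\rho}{a(1-ra)}\,\mathbb E[S(g_f-a)]+B(f),\qquad B(f)\ge\frac{r^2}2D(f),\tag{4}$$

where $C$ does not depend on $f$.

### A.2 Proof of Lemma 1

*Proof.* We first show that for $x\in\Delta^{K-1}$, $\tau\in[0,1]$, $u=1-\tau$, and $h=-\log\|x\|^2$,

$$E:=u^2-\sum_k(x_k-\tau)_+^2\le uh.\tag{5}$$

This is immediate if $h\ge u$ or if $x$ is one-hot. Otherwise put $\varepsilon=1-\max_kx_k>0$ and $\delta=1-\|x\|^2$. The bounds $\|x\|^2\le1-\varepsilon$ and $\|x\|^2\le(1-\varepsilon)^2+\varepsilon^2$ give

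$$\delta\ge\varepsilon,\qquad\delta\ge2\varepsilon(1-\varepsilon).\tag{6}$$

Since $\varepsilon\le\delta\le h<u$, the largest coordinate exceeds $\tau$. Keeping only that coordinate gives $E\le2u\varepsilon-\varepsilon^2$. Every other coordinate satisfies $(x_k-\tau)_+^2\ge x_k^2-2\tau x_k$. The sum in (5) is therefore at least $\|x\|^2-2\tau+\tau^2=u^2-\delta$, so also $E\le\delta$.

Suppose $E>uh$. The second bound gives $1/u>h/\delta$, and the first then gives

$$h<2\varepsilon-\varepsilon^2/u<2\varepsilon-\varepsilon^2h/\delta.$$

Hence $h(\delta+\varepsilon^2)<2\varepsilon\delta$. Using $h=-\log(1-\delta)\ge2\delta/(2-\delta)$, we obtain

$$\delta(1+\varepsilon)<\varepsilon(2-\varepsilon).$$

The first inequality in (6) now forces $\varepsilon<1/2$, and the second forces $\varepsilon>1/2$. This contradiction proves (5).

Now let $\mu=F^\top\pi$ and $p=\pi_{\min}$. Both $\mu$ and $\pi$ have $K$ coordinates summing to one, so

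$$\|\pi\|^2-\|\mu\|^2=\sum_i(\pi_i-p)^2-\sum_k(\mu_k-p)^2.$$

The function $z\mapsto(z-p)_+^2$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. Thus $(\mu_k-p)^2\ge\sum_i(\pi_iF_{ik}-p)_+^2$. With $\tau_i=p/\pi_i\in[\theta,1]$, this yields

$$\|\pi\|^2-\|\mu\|^2\le\sum_i\pi_i^2\Big[(1-\tau_i)^2-\sum_k(F_{ik}-\tau_i)_+^2\Big].$$

Apply (5) to each row and use $1-\tau_i\le1-\theta$. □

### A.3 Proof of Theorem 1

*Proof.* By Lemma 2 it suffices to consider matrices. A row-stochastic $F$ is exact if and only if $G=I$. Exact classifiers all have the same risk and zero prior penalty.

*Sufficiency.* If $r\le\rho$, then $\ell_0$ is strictly increasing and $\ell_1$ is strictly decreasing, so $G=I$ is the unique optimum.

If $r>\rho$, then (1) forces $r<1$. For any $\rho<r<1$, put

$$\kappa=\frac{r-\rho}{r(1-r)}>0,\qquad\text{so that}\qquad\frac\rho r=1-\kappa+\kappa r,\qquad\frac{1-\rho}{1-r}=1+\kappa r.$$

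Let $h_i=-\log a_i$. Using $\log(1+z)\le z$ and then $h_i\ge1-a_i$,

$$\frac{\ell_1(a_i)-\ell_1(1)}r\ge\frac\rho r\,h_i-\frac{1-\rho}{1-r}(1-a_i)\ge(1-\kappa)h_i-(1-a_i).$$

The last inequality is strict if $a_i<1$. Also $\ell_0(g)\ge rg$, strictly if $g>0$. Summing with weights $\pi_i\pi_j$ gives

$$\frac{R_{\rm IS}(F)-R_{\rm IS}(I)}r\ge\|F^\top\pi\|^2-\|\pi\|^2+(1-\kappa)\sum_i\pi_i^2h_i,\tag{7}$$

with strict inequality unless $F$ is exact. Condition (1) says that $\kappa\le\theta$, so the right side is nonnegative by Lemma 1.

*Necessity.* Suppose (1) fails, so that $r>\rho$. If $r=1$, an exact classifier has infinite risk, while arbitrarily close positive matrices have finite risk.

If $r<1$, then $\kappa>\theta$. By permutation invariance it suffices to perturb $I$. Choose $i\ne j$ with $\pi_i=\pi_{\max}$ and $\pi_j=\pi_{\min}$, and replace row $i$ by $(1-\varepsilon)e_i+\varepsilon e_j$. The prior penalty is $O(\varepsilon^2)$. Since $\ell_1'(1)=r\kappa$ and $\ell_0'(0)=r$, the objective changes by

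$$2r\pi_i^2(\theta-\kappa)\varepsilon+O(\varepsilon^2),$$

which is negative for small $\varepsilon>0$. □

### A.4 Proof of Proposition 1

*Proof.* The penalties depend only on the marginal, so Lemma 2 again reduces the problem to matrices.

Suppose $\rho\ge r^2$. The proposed penalty is nonnegative and vanishes on exact classifiers, which settles the case $r\le\rho$. Otherwise $\rho<r<1$ and $\kappa\le1$. Adding $(\|\pi\|^2-\|F^\top\pi\|^2)_+$ to both sides of (7) makes the right side nonnegative, and the inequality is strict unless $F$ is exact.

Suppose $\rho<r^2$. If $r=1$, exact classifiers have infinite risk. If $r<1$, then $\kappa>1$. In an exact classifier, move a fraction $\varepsilon/\pi_i$ of row $i$ to the coordinate of another class $j$, and a fraction $\varepsilon/\pi_j$ of row $j$ to the coordinate of class $i$. The marginal is unchanged, while $R_{\rm IS}$ changes by $2r(\pi_i+\pi_j)(1-\kappa)\varepsilon+O(\varepsilon^2)$. This is negative for small $\varepsilon>0$. □

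### A.5 Proof of Proposition 2

*Proof.* Since $Kb=1-t^2$, the matrix $tI+(1-t)J/K$ lies in $\mathcal D_a$. Any $F\in\mathcal D_a$ has $\|\mu_F\|^2=\mathbb Eg_a=1/K$. Its marginal is therefore uniform, so $F$ is doubly stochastic.

The third term in (4) vanishes because $\psi(a)=\rho$. Every member of $\mathcal D_a$ simultaneously minimizes $\|\mu_f\|^2$, the prior penalty, and $B(f)$. It is therefore a minimizer, and (2) follows. Conversely, Lemma 2 and (2) place every minimizer in $\mathcal D_a$. □

### A.6 Proof of Theorem 2

*Proof.* **Existence of the threshold.** Let $\mathcal A$ be the set of $a\in[1/K,1]$ for which some $F\in\mathcal D_a$ has two rows sharing a maximal coordinate. It contains $1/K$ and is closed by compactness.

For $0<z\le1$, replacing $F$ by $zF+(1-z)J/K$ preserves maximal coordinates and replaces $t$ by $zt$. Since $a=t^2+(1-t^2)/K$ increases with $t$, we get $\mathcal A=[1/K,a_c]$.

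By (3), every $a\in\mathcal A$ satisfies $a^2\le b$. The function $a^2-b$ is strictly increasing in $a$ and vanishes at $1/(q+1)$. Hence $a_c\le1/(q+1)$. Set $\rho_c=\psi(a_c)\le\rho^\star$. The threshold property follows from Proposition 2 when $\rho<r^2$ and from Theorem 1 when $\rho\ge r^2$.

**The equality case.** Let $a=1/(q+1)$, so that $b=a^2$. If $N$ is the incidence matrix of a plane of order $q$, then $aN\in\mathcal D_a$ and any two rows share a maximal coordinate. Thus $\rho_c=\rho^\star$.

Conversely, suppose two rows of some $F\in\mathcal D_a$ share a maximal coordinate. The matrix $F$ is invertible because $a>b$. It commutes with $J$, and hence with $FF^\top$. Therefore $F(F^\top F)=(FF^\top)F=F(FF^\top)$, which gives $F^\top\in\mathcal D_a$.

Call a row or column *flat* if its entries lie in $\{0,a\}$. Every row and column has sum $1$ and squared norm $a$, so it is flat as soon as its entries are at most $a$.

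The two given rows have maxima at least $a$, and the product of these maxima is at most $b=a^2$. Both rows are therefore flat, and $1/a=q+1$ is an integer.

Let $U$ be the support of a flat row. Every other row has inner product $a^2$ with it, and so has total mass $a$ on $U$. All entries of the columns in $U$ are thus at most $a$, and these columns are flat. The same argument applied to $F^\top$ shows that every row in the support of a flat column is flat. Each row has positive mass on $U$, so all rows are flat.

Consequently $N=F/a$ is a zero-one matrix with $NN^\top=N^\top N=qI+J$. This is the incidence matrix of a plane of order $q$, which proves part 1.

**A family of minimizers.** Take a plane of order $n\ge2$ with $v=n^2+n+1\le K$ points and line-point incidence matrix $N$. Put

$$Q=\frac1{\sqrt n}\Big(N-\frac{J_v}{n+1+\sqrt n}\Big),\qquad w=\sqrt n\,(n+1+\sqrt n),\qquad t_n=\frac w{K+w}.$$

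Since $v=(n+1-\sqrt n)(n+1+\sqrt n)$, we have $Q\mathbf 1=Q^\top\mathbf 1=\mathbf 1$. On $\mathbf 1^\perp$, the matrix $Q$ acts as $N/\sqrt n$, which is an isometry. So $Q$ is orthogonal, and its smallest entry is $-1/w$.

For $0<t<t_n$, the matrix

$$F=t\,(Q\oplus I_{K-v})+(1-t)J/K$$

is therefore strictly positive and belongs to $\mathcal D_a$ with $a=t^2+(1-t^2)/K$. The maximal coordinates in the row of a line are exactly the points of that line.

**Breaking the ties.** Fix a line $L$ and a point $o\notin L$. Call the $n^2-1$ lines that differ from $L$ and avoid $o$ *ordinary*. For each line $i$ and point $k\in i$, define $d(i,k)$ as follows.

- On an ordinary line, $d=n$ at its intersection with $L$, and $d=-1$ at the other $n$ points.
- On a line through $o$, $d=-n(n-1)$ at its intersection with $L$, $d=0$ at $o$, and $d=n$ at the other $n-1$ points.
- On $L$, $d=0$.

The values sum to zero along each line. They also sum to zero over the lines through each point: the sum is $(n-1)n-n(n-1)$ at a point of $L$, it is $0$ at $o$, and it is $n-n$ elsewhere.

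For distinct points $k',k$ joined by the line $i$, let $A_{k'k}=d(i,k)-d(i,k')$. Set all other entries of the $K\times K$ matrix $A$ to zero. Then $A$ is skew-symmetric, and

$$\sum_{k'\in i}A_{k'k}=(n+1)\,d(i,k)\qquad(k\in i).$$

Summing over the lines through $k$ gives $\mathbf 1^\top A=0$, and hence $A\mathbf 1=0$. So $e^{\varepsilon A}$ is orthogonal and fixes $\mathbf 1$, and $Fe^{\varepsilon A}\in\mathcal D_a$ for small $\varepsilon$. For $k\in i$,

$$(Fe^{\varepsilon A})_{ik}=F_{ik}+\varepsilon\,\frac{t(n+1)}{\sqrt n}\,d(i,k)+O(\varepsilon^2).$$

For small $\varepsilon>0$, each ordinary line thus has its unique maximum at its intersection with $L$. These $n^2-1$ classes receive at most $n+1$ distinct labels. Whatever happens on the remaining classes,

$$\mathrm{Acc}(Fe^{\varepsilon A})\le\frac{K-(n^2-1)+(n+1)}K=\frac{K-v+2n+3}K.\tag{8}$$

**Parts 2 and 3.** If $n=q$, then $t_n=\sqrt q/(q+1)$, which corresponds to $a=1/(q+1)$. So (8) applies to every $\rho<\rho^\star$, proving part 2.

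For general large $K$, let $n$ be the largest prime with $n^2+n+1\le K$, and use the plane over $\mathbb F_n$. The prime number theorem gives $n=(1+o(1))\sqrt K$. The bound (8) is then $o(1)$, and $t_n=(1+o(1))K^{-1/4}$. At $t=t_n$ we have $a=(1+o(1))K^{-1/2}$ and $b\le1/K$, so

$$\psi(a)=\frac{r^2at^2}{1-rb}=(1+o(1))\frac{r^2}K$$

uniformly in $r$. The construction applies to every smaller $\rho$. Since also $\rho^\star=(1+o(1))r^2/K$, part 3 follows. □

### A.7 Proof of Theorem 3

*Proof.* Since $\rho>\rho^\star$, we have $a>1/(q+1)$ and hence $\gamma>0$. Split $D(f)=D_0+D_1$ according to the value of $S$.

Let $F$ be the matrix of class means, and put $\alpha(x)=f(x)^\top F_{y(x)}\le\max_kf(x)_k$. This is the conditional mean of $g_f$ given $X=x$ and $S=1$. Jensen's inequality therefore gives $\mathbb E(\alpha(X)-a)^2\le KD_1$. Call $x$ *good* if $\alpha(x)\ge a-\gamma/4$. By Markov's inequality,

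$$p_0:=P(X\text{ is not good})\le16KD_1/\gamma^2.$$

Two good points with the same predicted label have $g_f\ge(a-\gamma/4)^2\ge b+\gamma/2$. Define

$$M_{ik}=P(X\text{ is good},\ \hat y(X)=k\mid y(X)=i),\qquad T=\sum_{i\ne j}M_i^\top M_j.$$

Then $T/K^2$ is the probability of a good, different-class pair with equal predictions. Hence $T/K^2\le4D_0/\gamma^2$.

Let $m_i=\max_kM_{ik}$, and let $c_k$ be the column sums of $M$, which total $K(1-p_0)$. Using $c_k^2\ge2c_k-1$ and $\|M_i\|^2\le m_i$,

$$T=\sum_kc_k^2-\sum_i\|M_i\|^2\ge\sum_i(1-m_i)-2Kp_0.$$

Assign each class to a column attaining $m_i$. In each used column, keep one class with the largest $m_i$ and drop the others. Extend the kept assignments to a permutation.

A dropped class $i$ and the class kept in its column contribute at least $2m_i^2$ to $T$. Hence $\sum_{i\text{ dropped}}m_i^2\le T/2$. A kept class has error at most $1-m_i$, and a dropped class has error at most $1\le2(1-m_i)+m_i^2$. Therefore

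$$1-\mathrm{Acc}(f)\le\frac{2(T+2Kp_0)+T/2}K\le\frac{K(10D_0+64D_1)}{\gamma^2}\le\frac{64K\,D(f)}{\gamma^2}.$$

Now apply (2). □

### A.8 Proof of Theorem 4

Entropy is concave, so Lemma 2 does not apply. The next lemma controls within-class variation instead.

**Lemma 3** (Within-class variance)**.** *Let $\pi$ be uniform and $a\in(1/K,1)$. Let $F$ be the matrix of class means of $f$, and let $V=\mathbb E\|f(X)-F_{y(X)}\|^2$. Then $D(f)\ge2(a-b)V/K$.*

*Proof.* Put $\xi=f(X)-F_{y(X)}$, $\Sigma=\mathbb E\xi\xi^\top$, $M=F^\top F/K$, and $\omega=(a-b)/K$. Writing $y,y'$ for the two classes and $\xi'$ for the residual at $X'$,

$$g_f-g_a=(G_{yy'}-g_a)+\xi^\top F_{y'}+F_y^\top\xi'+\xi^\top\xi'.$$

The four terms are orthogonal in $L^2$. With the Frobenius norm, this gives

$$D(f)=\|G/K-\omega I-bJ/K\|_{\rm F}^2+2\operatorname{tr}(M\Sigma)+\|\Sigma\|_{\rm F}^2.$$

Let $W$ be the positive part of the symmetric matrix $\omega I-M$. The matrices $G/K$ and $M$ have the same eigenvalues, and $J\succeq0$. Keeping only diagonal entries in an eigenbasis of $G$ shows that the first term is at least $\|W\|_{\rm F}^2$. Since $M\succeq\omega I-W$ and $\Sigma\succeq0$,

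$$D(f)\ge2\omega\operatorname{tr}\Sigma+\|W-\Sigma\|_{\rm F}^2\ge2\omega V.\qquad\square$$

*Proof of Theorem 4.* Take $a=1/(q+1)$ and write $\lambda=\lambda_{\rm ent}$. We have $(1-ra)(1-rb)>1-2a$ and $\rho\ge2a\rho^\star$. Hence

$$K\lambda=\frac{\rho^\star-\rho}{1-ra}<\rho^\star(1-rb)=r^2a(a-b).\tag{9}$$

Let $\bar a=K^{-1}\sum_i\|F_i\|^2$. Then $\mathbb E[S(g_f-a)]=(\bar a-a)/K$, so the third term of (4) equals $\lambda(\bar a-a)/a$.

For every probability vector $x$, Jensen's inequality and the tangent bound for $-\log$ give

$$H(x)\ge-\log\|x\|^2\ge-\log a-\frac{\|x\|^2-a}a.$$

Both are equalities exactly when $x$ is uniform on $q+1$ coordinates. Since $\mathbb E\|f(X)\|^2=\bar a+V$, adding this bound to (4) cancels the terms in $\bar a$. With $C'=C+\ell_0'(b)/K-\lambda\log a$, Lemma 3 gives

$$R(f)+\lambda\mathbb EH(f(X))\ge C'+\frac{r^2}2D(f)-\frac{\lambda V}a\ge C'+\frac12\Big(r^2-\frac{K\lambda}{a(a-b)}\Big)D(f).$$

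The last coefficient is positive by (9), and normalized incidence matrices attain the value $C'$.

Conversely, attaining $C'$ forces $D(f)=0$, hence $V=0$ and $F\in\mathcal D_a$. It also forces equality in the entropy bound, so all rows are flat. As in Appendix A.6, $F/a$ is then the incidence matrix of a plane. □

### A.9 Proof of Proposition 3

*Proof.* **Part 1.** Let $\delta=\max_i|K\pi_i-1|\le1/20$ and $c=\ell_0'(b)$. Let $\nu$ minimize $c\|\mu\|^2+\lambda_\pi D_{\rm KL}(\pi\|\mu)$ over the simplex. Since the norm is permutation invariant, $\nu$ also minimizes this expression with the permutation-invariant penalty.

We claim that $\pi_{\min}\le\nu_i\le\pi_{\max}$. For $\lambda_\pi=0$, $\nu$ is uniform. Otherwise $\nu$ is positive and $2c\nu_i-\lambda_\pi\pi_i/\nu_i$ is independent of $i$. If $\nu_i>\pi_{\max}$, some $j$ has $\nu_j<\pi_j$, and this quantity is strictly larger at $i$ than at $j$, a contradiction. The lower bound is symmetric.

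Consider the matrix $F^\circ$ with rows

$$F_i^\circ=te_i+\nu-t\pi=te_i+\frac{1-t}K\mathbf 1+d,\qquad\mathbf 1^\top d=0,\quad|d_k|\le2\delta/K.$$

It is nonnegative because $2\delta\le(1-a)/2\le1-t$, and its marginal is $\nu$. By (4), every minimizer $F$ therefore satisfies $B(F)\le B(F^\circ)$.

The Gram entries of $F^\circ$ differ from $g_a$ by $e=t(d_i+d_j)+\|d\|^2$, and $|e|\le5\delta/K\le\min\{a,1-a\}/2$. Let $\varphi(z)=z-\log(1+z)$, so that $\varphi(z)\le z^2$ for $|z|\le1/2$. On different-class and same-class pairs, the integrand of $B$ equals, respectively,

$$\varphi\Big(\frac{-re}{1-rb}\Big)\qquad\text{and}\qquad\rho\,\varphi\Big(\frac ea\Big)+(1-\rho)\,\varphi\Big(\frac{-re}{1-ra}\Big).$$

Since $\rho=\psi(a)\le r^2a^2$, both are at most $2r^2e^2/(1-a)^2$. Thus

$$B(F^\circ)\le\frac{50r^2\delta^2}{K^2(1-a)^2}\le\frac{r^2\gamma^2}{8K^2}.$$

Suppose rows $i\ne j$ of a minimizer $F$ share a maximal coordinate. By (3), $\gamma\le|G_{ij}-b|+|a_i-a|+|a_j-a|$. The Cauchy–Schwarz inequality then gives

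$$2(G_{ij}-b)^2+(a_i-a)^2+(a_j-a)^2\ge2\gamma^2/5.$$

Since $\pi_{\min}\ge0.95/K$, we obtain $B(F)\ge r^2\pi_{\min}^2\gamma^2/5>r^2\gamma^2/(8K^2)$, a contradiction.

**Part 2.** Put $u=1-\rho/r$ and

$$\Lambda(z)=\ell_1(z)-\ell_1(1-u)=D_{\rm KL}(\mathrm{Bern}(\rho)\|\mathrm{Bern}(rz)).$$

Since $\ell_1'(1-u)=0$ and $\ell_1''\ge\rho\ge r/2$, we have $\Lambda(z)\ge r(z-1+u)^2/4$. Up to an additive constant and a positive factor, the objective is

$$\Phi(F)=\Lambda(a_1)+2\theta\big(\ell_0(G_{12})+\ell_0(G_{13})\big)+\theta^2\big(\Lambda(a_2)+\Lambda(a_3)+2\ell_0(G_{23})\big).$$

Take $F_2=F_3=e_3$, and take $F_1$ supported on the first two coordinates with $a_1=1-u$. The chi-square bound on KL divergence gives $\Lambda(1)\le ru^2/(1-r)\le r/2$. Also $\ell_0(1)\le2r\log2$ because $r\le1/2$. For this matrix,

$$\Phi=2\theta^2\big(\Lambda(1)+\ell_0(1)\big)<4\theta^2r.$$

Now let $F$ recover the labels, and order its columns so that $F_{jj}\ge1/3$ for all $j$. If $a_1\ge1-u/2$, then $\Phi(F)\ge ru^2/16\ge36\theta^2r$. Otherwise $F_{11}^2<1-u/2$, so $F_{12}+F_{13}\ge u/4$ and $G_{12}+G_{13}\ge u/12$. This gives $\Phi(F)\ge\theta ru/6\ge4\theta^2r$. In both cases $F$ is not a minimizer. □
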